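# Sharp Rates for Identifying a Censored Quantile with Finitely Many Estimating Equations

Claude

*Autonomous unpublished manuscript*

## Abstract

The censored quantile regression forest of Li and Bradic (2020) solves one estimating equation, but that equation needs an estimate of the censoring distribution. We determine how well this input can be replaced by finitely many equations or by a loss function. Suppose that censoring is independent, both hazards are $s$-Hölder in time, the event hazard is bounded away from zero, and the censoring hazard has Hölder norm at most $\eta\le1$. For $k\gtrsim\log^2(2/\eta)$, the smallest worst-case error at the population level has order $\eta k^{-(2s+1)}$, both for systems of $k$ equations and for losses with $2^k$ possible reports. Drawing the rule at random improves the root mean square error and separates the two classes. The order becomes $\eta k^{-(2s+3/2)}$ for regular systems, which include smooth strongly convex losses and their multi-step versions. It becomes $\eta k^{-(2s+2)}$ for losses with $2^k$ reports. All upper and lower bounds match up to constants.

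## 1 Introduction

In many medical and economic studies, follow-up ends before the event of interest occurs. Instead of the event time $T$, one records $O=(Y,\delta)$, where $Y=\min(T,C)$, $\delta=\mathbf 1\{T\le C\}$, and $C$ is the censoring time.

Without censoring, the $\tau$-th quantile minimizes the check loss, and forests estimate it by localizing that loss (Meinshausen, 2006; Athey et al., 2019). Li and Bradic (2020) remark that no explicit analogue of this loss is available under random censoring. They localize the equation

$$(1-\tau)G(q)-\mathbb P(Y>q)=0,\qquad G(t)=\mathbb P(C>t),\tag{1}$$

and assume, in their Condition 4, a uniformly consistent estimator of $G$.

At its root, (1) uses only the single number $G(q)$. One might therefore hope to drop that condition by appending a few equations that determine $G(q)$. Generalized random forests accept finitely many nuisance parameters, so such a system would bring their splitting rule and inference to censored data.

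We show that no fixed finite system is exact, and we find how close one can come. The table gives the optimal worst-case population error in the Hölder model of Condition 1 below, for $k\gtrsim\log^2(2/\eta)$.

| Rule | Fixed | Drawn at random |
|---|---|---|
| Regular system of $k$ equations | $\eta k^{-(2s+1)}$ | $\eta k^{-(2s+3/2)}$ |
| Any loss with $2^k$ reports | $\eta k^{-(2s+1)}$ | $\eta k^{-(2s+2)}$ |

Regularity (Condition 2) is needed only for the lower bound on random systems. For comparison, without censoring one equation is exact, and the check loss on a grid of $2^k$ points has error at most $2^{-k}$.

All the lower bounds come from one example: an affine cube of observed laws, of arbitrary dimension, on which the quantile is strongly convex. The main difficulty is the bound for random systems, because the linear constraints that a system places on the law depend on its root, and hence on the law itself. We handle this by computing the posterior given the root and bounding the curvature of its Jacobian factor.

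### 1.1 Related Work

Equation (1) goes back to Ying et al. (1995) and Leng and Tong (2013). De Backer et al. (2019) integrate it into a loss that contains $G$. The methods of Portnoy (2003) and Wang and Wang (2009) use weights that depend on the law of $T$. Taggart et al. (2026) elicit quantiles under censoring at a fixed horizon, and Jonkers et al. (2026) construct proper scores from a specified or fitted censoring law. The censored log-likelihood is proper without knowledge of $G$, but its report is a whole distribution. Zobolas et al. (2022) review this score and show that some other scores are improper. Our bounds apply to entire classes of rules and quantify their error.

The number of parameters that a loss needs to identify a functional is its elicitation complexity (Lambert et al., 2008; Frongillo and Kash, 2021; Jia, 2026). Lower bounds for exact identification use the convexity of level sets (Osband, 1985) and the affine subspaces they contain (Ramaswamy and Agarwal, 2016; Finocchiaro et al., 2021). Our bound for fixed rules is a quantitative form of that argument. Zhang (2026) uses hashing to construct approximate surrogates for the Jaccard measure. We know of no earlier matching rates for random estimating equations or random losses.

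## 2 Equations and Losses for Forests

Fix a test point $x$. Write $P$ for the law of $O$ given $X=x$, and $q(P)$ for the conditional $\tau$-th quantile of $T$. A forest replaces each expectation $\mathbb E_Pf(O)$ by a weighted average $\sum_i w(X_i,x)f(O_i)$. We study two kinds of *rule* to which this replacement applies.

**Systems of equations.** A *system of $k$ equations* consists of a set $\Theta$, integrable functions $\psi(\theta,\cdot)$ with values in $\mathbb R^k$, and a link $g:\Theta\to\mathbb R$. Its solutions at $P$ are the roots of
$$\Psi_P(\theta)=\mathbb E_P\psi(\theta,O).$$

**Losses.** A *$k$-bit loss* consists of a set $\Theta$ of at most $2^k$ reports, integrable functions $\ell(\theta,\cdot)$, and a link $g$. Its solutions are the minimizers of $\mathbb E_P\ell(\theta,O)$. We count bits because dimension does not restrict an arbitrary loss: every finite report set embeds in the real line.

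**Population error.** For either kind of rule, let
$$\operatorname{err}(P)=\sup\{|g(\theta)-q(P)|:\theta\text{ is a solution at }P\},$$
with value $\infty$ if there is no solution. The error of a fixed rule on a model $\mathcal P$ is $\sup_{P\in\mathcal P}\operatorname{err}(P)$. A *random rule* is drawn from a distribution that does not depend on $P$. Its error is $\sup_{P\in\mathcal P}\{\mathbb E\operatorname{err}(P)^2\}^{1/2}$, where the expectation is over the draw. We assume joint measurability in the draw and the law.

Suppose that a system has a unique root, that its link is continuous, and that the forest solution converges to the root. Then $\operatorname{err}(P)$ is the absolute asymptotic bias of the forest. Theorem 3 of Athey et al. (2019) gives such convergence for honest forests under their Assumptions 1–6.

## 3 Finite Rules for Censored Quantiles

Let $\lambda$ and $\mu$ be the hazards of $T$ and $C$, and put $\kappa=-\log(1-\tau)$. In our model $2\kappa\le\lambda\le4\kappa$ and $0\le\mu\le\eta\le1$. Hence $q\in[1/4,1/2]$, and $H(t)=\mathbb P(Y>t)$ is at least $H_*=e^{-4\kappa-1}$ on $[0,1]$. Throughout, constants in $\lesssim$ and $O(\cdot)$ depend only on $s$ and $\tau$.

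The censored observations have subdensity $h=\mu H$, and $-\log G(t)=\int_0^th/H$. Taking logarithms turns (1) into $\Lambda(q)=\kappa$, where

$$\Lambda(t)=\int_0^t\lambda=-\log H(t)-\int_0^t\frac hH.\tag{2}$$

Norms and inner products of functions are those of $L^2[0,1]$. For bounded $f$,

$$\langle f,H\rangle=\mathbb E\int_0^{Y\wedge1}f,\qquad \langle f,h\rangle=\mathbb E\big[(1-\delta)f(Y)\mathbf 1\{Y\le1\}\big].\tag{3}$$

So each linear functional of $(H,h)$ of this form is a mean, and costs one equation.

### 3.1 Linearization around a Pilot

Fix an integer $m\ge1$ and set
$$r=\lceil\sqrt m\rceil,\qquad \varepsilon=3^{-r},\qquad \sigma=\eta m^{-2s-1}.$$
With $O(m)$ equations or bits, one can obtain bounded functions $\tilde H$ and $\tilde h$ such that

$$\tilde H\ge H_*/2,\qquad \|H-\tilde H\|\lesssim m^{-s-1},\qquad \|h-\tilde h\|\lesssim\eta m^{-s},\tag{4}$$

and the Lipschitz constant of $\tilde H$ is bounded in terms of $m$. Appendix A.5 gives the constructions.

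Let $\omega$ be smooth and nonincreasing, equal to $1$ on $(-\infty,-1]$ and to $0$ on $[0,\infty)$. Put $\omega_t(y)=\omega((y-t)/\varepsilon)$ and $D=(H-\tilde H)/\tilde H^2$, and define
$$B(t)=\mathbb E[1-\omega_t(Y)],\qquad L(t)=\langle\omega_t,\,h/\tilde H-\tilde hD\rangle .$$
Given the pilot and $t$, both are means of known bounded functions, by (3). The main error of $-\log B(t)-L(t)$ as an approximation to $\Lambda(t)$ is the cross term
$$I(t)=\langle\omega_t(h-\tilde h),D\rangle=O(\sigma).$$

### 3.2 Estimators for the Cross Term

Let $u_t$ and $v$ be the vectors of the first $\bar m$ orthonormal Legendre coefficients of $\eta^{-1}m^s\omega_t(h-\tilde h)$ and $m^{s+1}D$, respectively. By (4), their Euclidean norms are at most a constant $K_1$. The Lipschitz constant of $D$ is bounded in terms of $m$, so we can choose $\bar m$, independently of $P$, such that

$$|I(t)-\sigma\langle u_t,v\rangle|\le\sigma/m.\tag{5}$$

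The dimension $\bar m$ is not charged to the rule, because any linear functional of $(u_t,v)$ is a single mean.

For an integer budget $b\ge1$ and independent standard Gaussian vectors $\gamma_l\in\mathbb R^{\bar m}$, we use three estimates of $J=\langle u_t,v\rangle$.

**(a) No correction.** Set $\hat J=0$.

**(b) Gaussian averages.** In the manner of Alon et al. (1999), set
$$\hat J=\frac1b\sum_{l\le b}\langle\gamma_l,u_t\rangle\langle\gamma_l,v\rangle .$$
This uses $2b$ means.

**(c) Gaussian maxima.** Let $e_b$ be the expected maximum of $2^b$ independent standard normal variables. Let $M^\pm$ be
$$e_b^{-1}\max_{l\le2^b}\langle\gamma_l,u_t\pm v\rangle$$
truncated to $[0,2K_1]$, and set $\hat J=\{(M^+)^2-(M^-)^2\}/4$. A loss can report each maximizing index in $b$ bits, together with its value. This pairs an optimizer with its optimal value, as in Frongillo and Kash (2021). The gain over (b) arises because the maximum has relative standard deviation $O(1/b)$.

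### 3.3 Algorithm

Let $\chi$ and $\chi_1$ be smooth 1-Lipschitz functions on $\mathbb R$. The first is the identity on $[H_*,1]$ and is at least $H_*/2$ everywhere. The second is the identity on $[1/4,1/2]$ and takes values in $[0,1]$.

> **Algorithm 1** (population version)
>
> **Step 0.** Obtain a pilot satisfying (4), and set $t_0=1/3$.
>
> For $i=1,\dots,r$:
>
> **Step 1.** At $t=t_{i-1}$, compute $\hat J_i$ by (a), (b) or (c), with fresh Gaussian vectors and budget $m_i=\lceil2^{i-r}m\rceil$.
>
> **Step 2.** Set $\hat\Lambda_i=-\log\chi(B(t_{i-1}))-L(t_{i-1})+\sigma\hat J_i$.
>
> **Step 3.** Set $t_i=\chi_1\big(t_{i-1}-(\hat\Lambda_i-\kappa)/(3\kappa)\big)$.
>
> **Output** $t_r$.

The budgets sum to at most $3m$. Appendix A.5 combines all the steps into a single loss.

## 4 Theoretical Developments

For $s>0$ and $j_s=\lceil s\rceil-1$, define the Hölder norm
$$\|f\|_{(s)}=\sum_{j\le j_s}\sup|f^{(j)}|+\sup_{t\ne t'}\frac{|f^{(j_s)}(t)-f^{(j_s)}(t')|}{|t-t'|^{s-j_s}}.$$
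For $s=0$, let $\|f\|_{(0)}=\sup|f|$.

**Condition 1 (Model).** Fix $\tau\in(0,1)$, $s\ge0$ and $\eta\in(0,1]$. The model $\mathcal P(s,\eta)$ consists of the laws of $O$ for which $T$ and $C$ are independent and have hazards on $[0,\infty)$ satisfying
$$\|\lambda-3\kappa\|_{(s)}\le\kappa,\qquad \mu\ge0,\qquad \|\mu\|_{(s)}\le\eta .$$

In this model $G(q)\ge e^{-1/2}$, so the lower bounds are not caused by short follow-up. If $G$ were known, equation (1) alone would be exact.

**Condition 2 (Regular system).** The set $\Theta\subset\mathbb R^k$ is open and $g$ is Borel. For every $P$ in the model, $\Psi_P$ is continuously differentiable and has exactly one root. For a fixed division of the coordinates into blocks, the Jacobian of $\Psi_P$ is everywhere block lower triangular with symmetric diagonal blocks. These blocks are positive definite at the root.

With one block, this covers the gradient of any smooth strongly convex risk with an interior minimum. Up to sign, that is the setting of Assumptions 2 and 6 of Athey et al. (2019). Several blocks allow plug-in procedures, in which each risk depends on parameters fitted earlier.

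We first state the lower bounds. All proofs are in the Appendix.

**Theorem 1.** *Under Condition 1 there is $c=c(s,\tau)>0$ such that the following hold for all $k\ge1$.*

*(a) Every fixed system of $k$ equations, and every fixed $k$-bit loss, has error at least $c\,\eta k^{-(2s+1)}$.*

*(b) Every random system of $k$ equations whose realizations satisfy Condition 2 has error at least $c\,\eta k^{-(2s+3/2)}$.*

*(c) Every random $k$-bit loss has error at least $c\,\eta k^{-(2s+2)}$.*

The hard laws have positive, infinitely differentiable hazards. With $X$ independent of $(T,C)$, they satisfy the Lipschitz and identification conditions of Li and Bradic (2020). Consequently, a forest that converges to the unique root of a fixed finite system with a continuous link is inconsistent for the quantile at one of these laws, however light the censoring.

Each lower bound is attained.

**Theorem 2.** *Under Condition 1 there is $K=K(s,\tau)$ such that, for all $k\ge K\log^2(2/\eta)$, there exist:*

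*(a) a fixed regular system of $k$ equations, and a fixed $k$-bit loss, each with error at most $K\eta k^{-(2s+1)}$;*

*(b) a random regular system of $k$ equations with error at most $K\eta k^{-(2s+3/2)}$;*

*(c) a random $k$-bit loss with error at most $K\eta k^{-(2s+2)}$.*

*The systems in (a) and (b) can each be taken to be the gradient of one loss that is smooth and strongly convex in $\theta$ on a box.*

For example, take $s=0$ and $\eta=1$, and ask for a population error of $n^{-1/2}$, the scale of the sampling error from $n$ effective neighbors. This takes order $n^{1/2}$ fixed equations, $n^{1/3}$ random regular equations, or $n^{1/4}$ bits of a random loss.

## 5 Discussion

The estimate of $G$ in the censored quantile regression forest cannot be replaced by any fixed number of auxiliary equations. Under Condition 1, Theorems 1 and 2 give the exact order of the error that such a replacement leaves. Theorem 1(b) also covers ensembles, since combining several regular systems gives a regular system whose size is the sum of their sizes.

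The results concern population error, and we make no claim about the sampling variance of the rules. The losses in Theorem 2 establish sharpness and are not tuned for computation: the convex ones may be badly conditioned, and the finite ones may need exhaustive search. We leave open the optimal rate for random systems that violate Condition 2.

## Appendix A: Theorems and Proofs

### A.1 A Cube of Censored Laws

**Lemma 1.** *For every $N\ge1$ there are laws $P_z\in\mathcal P(s,\eta)$, indexed by $z\in[-1,1]^N$, such that $z\mapsto P_z$ is affine and $q(z):=q(P_z)$ is smooth with*
$$\nabla^2q\succeq a\,\mathrm{Id},\qquad a=c(s,\tau)\,\eta N^{-2s-2}>0.$$

*Proof.* Fix a nonzero $\phi\in C_c^\infty(0,1)$ with $|\phi|\le1$. Let
$$f_z(t)=\sum_{j=1}^Nz_j\,\phi(4Nt-j+1),\qquad b=c_0N^{-s},\qquad \mu_0=\eta/2,$$
where $0<c_0\le1/2$. The summands of $f_z$ have disjoint supports in $(0,1/4)$. Define
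$$\mu_z=\mu_0\,\frac{1+bf_z}{1-bf_z/N},\qquad \lambda_z=3\kappa+\mu_0-\mu_z+\frac{bf_z'/N}{1-bf_z/N}.$$

For $0\le i\le\lceil s\rceil$, the $i$-th derivatives of $\lambda_z-3\kappa$ and of $(\mu_z-\mu_0)/\mu_0$ are $O(bN^i)$. By interpolation, both functions have Hölder norm $O(bN^s)=O(c_0)$. For small $c_0=c_0(s,\tau)$, the hazards $\lambda_z$ and $\mu_z$ are therefore positive and satisfy Condition 1. Let $P_z$ be the resulting law of $O$.

With $H_0(t)=e^{-(3\kappa+\mu_0)t}$, integration gives
$$H_z=H_0\,(1-bf_z/N),\qquad h_z=\mu_0H_0\,(1+bf_z).$$
The subdensities of $P_z$ on $\{\delta=0\}$ and $\{\delta=1\}$ are $h_z$ and $-H_z'-h_z$. Both are affine in $z$.

Since $q(z)\ge1/4$ and $f_z$ vanishes on $[1/4,\infty)$, equation (2) gives
$$q(z)=\frac13+\frac1{3\kappa}\int_0^{1/4}(\mu_z-\mu_0).$$
This is a sum of functions of single coordinates, so its Hessian is diagonal. From $\frac{1+y}{1-y/N}=\frac{N+1}{1-y/N}-N$ we obtain
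$$\frac{\partial^2q}{\partial z_j^2}=\frac{\mu_0(N+1)b^2}{6\kappa N^3}\int_0^1\frac{\phi^2}{(1-bz_j\phi/N)^3}\gtrsim\eta N^{-2s-2}.\qquad\blacksquare$$

We also use two classical facts.

**Lemma 2.** *(i) A $d$-dimensional linear subspace of $\mathbb R^n$ contains a vector $v$ with $\|v\|_\infty\le1$ and $|v|^2\ge d$.*

*(ii) A Euclidean ball of radius $\rho$ in $\mathbb R^N$ has volume at most $(2\pi e\rho^2/N)^{N/2}$.*

*Proof.* For (i), take an extreme point of the intersection of the subspace with $[-1,1]^n$. If fewer than $d$ of its coordinates were $\pm1$, some nonzero vector of the subspace would vanish on all of those coordinates. Moving along that vector in both directions would contradict extremality. Part (ii) follows from $\Gamma(y+1)\ge(y/e)^y$. $\blacksquare$

### A.2 Proof of Theorem 1(a)

Suppose that one $\theta$ is a solution at $z$, at $z'$ and at their midpoint. By Lemma 1,
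$$q(z)+q(z')-2q\Big(\frac{z+z'}2\Big)\ge\frac a4|z-z'|^2.$$
At one of the three laws, the error is therefore at least $a|z-z'|^2/16$. It suffices to find such a pair with $N\asymp k$ and $|z-z'|^2\gtrsim k$.

For a system, take $N=2k$. If there is no root at $P_0$, the error is infinite. Otherwise let $\theta$ be a root. The map $z\mapsto\Psi_{P_z}(\theta)$ is linear, and its kernel has dimension at least $k$. By Lemma 2(i), the kernel contains a point $z$ of the cube with $|z|^2\ge k$. Take $z'=-z$.

For a loss, take $N=k$. Each risk is affine in $z$, so the set where a given report is a minimizer is a compact convex *cell*. At most $2^k$ cells cover the cube, so one of them has volume at least $1$. By Lemma 2(ii), it contains two points with $|z-z'|^2\ge N/(2\pi e)$. $\blacksquare$

### A.3 Proof of Theorem 1(b)

Let $\varrho(y)\propto(1-4y^2)_+^4$ be a probability density. On $(-1/2,1/2)$ put
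$$\iota(y)=-(\log\varrho)''(y)=\frac{32(1+4y^2)}{(1-4y^2)^2},\qquad \mathcal I=\int\iota\varrho<\infty .$$
Set $c_1=1/\{8(36+2\mathcal I)\}$ and $N=\lceil k/c_1\rceil$. Let $W=(Z,\xi)\in\mathbb R^N\times\mathbb R^k$ have independent coordinates with density $\varrho$.

For any regular system, write $\theta(z)$ for its root at $P_z$. We show that

$$\mathbb E\{g(\theta(Z))-q(Z)\}^2\gtrsim a^2N.\tag{6}$$

The law of $Z$ does not depend on the system, and $a\sqrt N\asymp\eta k^{-2s-3/2}$. The theorem then follows by averaging (6) over the draw of the system and applying Fubini's theorem.

If $g(\theta(Z))$ is not square integrable, (6) is trivial. Otherwise, bounded continuous functions are dense in $L^2$ of the law of $\theta(Z)$. We may therefore assume that $g$ is bounded and continuous.

**Step 1: the posterior given the root.** The function $\Psi(\theta,z)=\Psi_{P_z}(\theta)$ is affine in $z$, so it extends to a $C^1$ function on $\Theta\times\mathbb R^N$. Let $A(\theta,z)$ be the block diagonal part of its Jacobian in $\theta$. This matrix is symmetric, is affine in $z$, and has the same determinant as the Jacobian.

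By the implicit function theorem and uniqueness of the root, $\theta(z)$ is continuous on the cube. Choose an open set $\Theta_0$ that contains its image and has compact closure in $\Theta$. For small $\alpha>0$ and $w=(z,\xi)\in[-1,1]^{N+k}$, consider the perturbed equation
$$\Psi(\theta,z)=\alpha\xi .$$
The perturbation ensures that the root has a density.

By compactness and uniqueness, all solutions in $\Theta_0$ approach $\theta(z)$ as $\alpha\to0$, uniformly in $w$. The implicit function theorem, applied on a finite cover of the graph of $\theta(\cdot)$, gives existence and uniqueness near that graph. Hence, for small $\alpha$, there is exactly one solution $\theta_\alpha(w)$ in $\Theta_0$, and $A(\theta_\alpha(w),z)\succ0$. It suffices to prove (6) with $\theta_\alpha(W)$ in place of $\theta(Z)$, with a constant free of $\alpha$, and then let $\alpha\to0$.

On the open cube, the map $(z,\xi)\mapsto(z,\theta_\alpha)$ is a diffeomorphism onto its image. Its inverse is $(z,\theta)\mapsto(z,\Psi(\theta,z)/\alpha)$, with Jacobian determinant $\alpha^{-k}\det A$. Given $\theta_\alpha(W)=\theta$, the vector $W$ therefore lies in the $N$-dimensional affine space
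$$F=\{(z,\xi):\Psi(\theta,z)=\alpha\xi\},$$
and its density on $F$ is
$$p(w)\propto\det A(w)\prod_{i=1}^{N+k}\varrho(w_i),\qquad A(w):=A(\theta,z).$$
We have $A\succ0$ on $F\cap[-1,1]^{N+k}$. The density is $C^2$ on $F$ and positive exactly on $F_0=F\cap(-1/2,1/2)^{N+k}$. Off $F_0$ it vanishes together with its first two derivatives.

Below, derivatives in $w$ are taken within $F$, and $\mathbb E_\theta$ denotes expectation under $p$.

**Step 2: the curvature of the determinant.** We use the standard estimates for the log-determinant barrier (Nesterov and Nemirovskii, 1994), which we derive here. For a direction $v$ of $F$, let $\dot A(v)$ be the linear part of $A$. The Hessian of $-\log\det A$ at $w\in F_0$ is the quadratic form
$$Q_w(v)=\operatorname{tr}\{A(w)^{-1}\dot A(v)A(w)^{-1}\dot A(v)\}.$$
If $\|v\|_\infty\le1$, then $A(w\pm v/2)\succ0$. So the $k$ eigenvalues of $A(w)^{-1/2}\dot A(v)A(w)^{-1/2}$ lie in $(-2,2)$, and

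$$0\le Q_w(v)\le4k\qquad\text{whenever }\|v\|_\infty\le1.\tag{7}$$

Fix $w'\in F_0$. For $w\in F_0$, the point $w''=w+(w-w')/2$ lies in $F\cap[-1,1]^{N+k}$, and $w=w'/3+2w''/3$. Thus $A(w)\succeq A(w')/3$. The quantity $\operatorname{tr}(M_1\dot AM_2\dot A)$ is monotone in each positive semidefinite $M_j$, so $Q_w\le9Q_{w'}$.

By Lemma 2(i) and (7), the eigenvectors of $Q_{w'}$ with eigenvalue above $4$ span at most $k$ dimensions. Hence there are orthonormal directions $e_1,\dots,e_{N-k}$ of $F$ with

$$Q_w(e_l)\le36\qquad\text{for all }l\text{ and all }w\in F_0.\tag{8}$$

**Step 3: the posterior remains spread out.** This step and the next use integration by parts, as in the van Trees inequality (Gill and Levit, 1995). Put
$$U=-\log p,\qquad V=W-\mathbb E_\theta W,\qquad S=\sum_i\iota(W_i).$$
Then $\|V\|_\infty\le1$ and $\mathbb ES\le2\mathcal IN$. In particular, $\mathbb E_\theta S<\infty$ for almost every $\theta$. On $F_0$,

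$$\nabla^2U[v,v]=Q_w(v)+\sum_i\iota(w_i)v_i^2,\qquad p\,\langle v,\nabla U\rangle^2=p\,\nabla^2U[v,v]+\nabla^2p[v,v].\tag{9}$$

Integration by parts gives
$$\mathbb E_\theta[\langle V,e_l\rangle\langle e_l,\nabla U\rangle]=1,\qquad \int\nabla^2p[e_l,e_l]=0.$$
By (8), (9) and orthonormality,
$$\sum_l\mathbb E_\theta\langle e_l,\nabla U\rangle^2\le36N+\mathbb E_\theta S.$$
The Cauchy–Schwarz inequality now yields
$$N-k\le(\mathbb E_\theta|V|^2)^{1/2}(36N+\mathbb E_\theta S)^{1/2}.$$
Averaging over $\theta$ and applying Cauchy–Schwarz again,
$$\mathbb E|V|^2\ge\frac{(N-k)^2}{(36+2\mathcal I)N}\ge2c_1N.$$
The last $k$ coordinates of $V$ contribute at most $k\le c_1N$. Therefore $V_Z=Z-\mathbb E_\theta Z$ satisfies

$$\mathbb E|V_Z|^2\ge c_1N.\tag{10}$$

**Step 4: a dilation score.** Let $R=\langle V,\nabla U\rangle-N$. The vector field $V$ has divergence $N$ on $F$, so for every $C^1$ function $\varphi$,

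$$\mathbb E_\theta[\varphi R]=\mathbb E_\theta\langle V,\nabla\varphi\rangle.\tag{11}$$

In particular, $\mathbb E_\theta R=0$. Two integrations by parts give $\int\nabla^2p[V,V]=N(N+1)$. With (7) and (9), this shows
$$\mathbb E_\theta R^2=N+\mathbb E_\theta\nabla^2U[V,V]\le N+4k+\mathbb E_\theta S.$$
Hence $\mathbb ER^2\le(5+2\mathcal I)N$.

Apply (11) to $\varphi(w)=q(z)-g(\theta)$. Since $\mathbb E_\theta V_Z=0$, strong convexity gives
$$\mathbb E_\theta[\varphi R]=\mathbb E_\theta\langle V_Z,\nabla q(Z)-\nabla q(\mathbb E_\theta Z)\rangle\ge a\,\mathbb E_\theta|V_Z|^2 .$$
Average over $\theta$, and use (10) and Cauchy–Schwarz:
$$\mathbb E\{q(Z)-g(\theta_\alpha(W))\}^2\ge\frac{(ac_1N)^2}{(5+2\mathcal I)N}.$$
This proves (6). $\blacksquare$

### A.4 Proof of Theorem 1(c)

Take $N=k+1$ and let $Z$ be uniform on the cube. By Fubini's theorem, it suffices to show for every fixed $k$-bit loss that

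$$\mathbb P\Big\{\operatorname{err}(P_Z)\ge\frac a{32\pi e}\Big\}\ge\frac18.\tag{12}$$

Among reports whose risks agree on the whole cube, keep only one. The remaining cells cover the cube and overlap in null sets. Those of volume below $1$ have total volume at most $2^k$, which is half the volume of the cube.

Let $\Omega$ be a cell of volume at least $1$, with report $\theta$. Let $z_*$ minimize $q$ on $\Omega$, and put
$$f=q-q(z_*),\qquad \Phi(t)=\mathbb P\{f(Z)\le t\mid Z\in\Omega\}.$$
Level sets of a strictly convex function are null, so $\Phi$ is continuous. Choose $t_1<t_2$ with $\Phi(t_1)=1/4$ and $\Phi(t_2)=3/4$.

On the convex set $\Omega$ we have $f(z)\ge a|z-z_*|^2/2$. Lemma 2(ii) gives
$$\frac14\le\Big(\frac{4\pi et_1}{aN}\Big)^{N/2}.$$
Since $N\ge2$, it follows that $t_1\ge aN/(16\pi e)$.

By convexity, the homothety with center $z_*$ and ratio $t_1/t_2$ maps $\Omega\cap\{f\le t_2\}$ into $\Omega\cap\{f\le t_1\}$. Comparing volumes gives $t_2/t_1\ge3^{1/N}$. Therefore
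$$t_2-t_1\ge t_1/N\ge a/(16\pi e).$$

The events $\{f\le t_1\}$ and $\{f\ge t_2\}$ each have conditional probability $1/4$. On at least one of them, $|g(\theta)-q|\ge(t_2-t_1)/2$ throughout. Summing over the cells of volume at least $1$ proves (12). $\blacksquare$

### A.5 Proof of Theorem 2

We construct rules with $O(m)$ equations or bits whose errors in the three cases are
$$O(\sigma+\varepsilon),\qquad O(\sigma m^{-1/2}+\varepsilon),\qquad O(\sigma m^{-1}+\varepsilon).\tag{13}$$
The theorem then follows by taking $m$ to be a small multiple of $k$, because $\varepsilon\lesssim\eta k^{-2s-2}$ when $k\ge K\log^2(2/\eta)$. A convex loss can be padded to exactly $k$ parameters by adding terms $\theta_j^2$.

**Step 1: the error of Algorithm 1.** We have the identity
$$\frac hH=\frac h{\tilde H}-\tilde hD-(h-\tilde h)D+\frac{h\,(H-\tilde H)^2}{\tilde H^2H}.$$
By (4), the last term has integral $O(\sigma/m)$. Replacing $\mathbf 1_{[0,t]}$ by $\omega_t$ costs $O(\varepsilon)$. So (2) and (5) give, uniformly in $t\in[0,1]$,
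$$\Lambda(t)=-\log B(t)-L(t)+\sigma\langle u_t,v\rangle+O(\sigma/m+\varepsilon).$$

The map $t\mapsto t-(\Lambda(t)-\kappa)/(3\kappa)$ is $1/3$-Lipschitz and fixes $q$. Writing $J_i=\langle u_{t_{i-1}},v\rangle$, we obtain

$$|t_r-q|\lesssim\varepsilon+\frac\sigma m+\sigma\sum_{i=1}^r3^{i-r}|\hat J_i-J_i|.\tag{14}$$

Recording $B$, $L$ and $M^\pm$ with errors $O(\varepsilon)$ adds only $O(\varepsilon)$ to this bound.

Condition on the earlier rounds, so that $u=u_{t_{i-1}}$ and $v$ are fixed.

- In case (a), $|\hat J_i-J_i|\le K_1^2$.
- In case (b), $\hat J_i$ is unbiased, with variance $(|u|^2|v|^2+\langle u,v\rangle^2)/m_i\lesssim1/m_i$.
- In case (c), we use that the maximum of $n\ge2$ independent standard normal variables has mean $\gtrsim\sqrt{\log n}$ and variance $\lesssim1/\log n$ (see Boucheron and Thomas, 2012). So $M^\pm$ estimates $|u\pm v|$ with root mean square error $O(1/m_i)$. Both lie in $[0,2K_1]$, so by polarization $\hat J_i-J_i$ also has root mean square $O(1/m_i)$.

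Since $m_i\ge2^{i-r}m$ and $\sum_j(2/3)^j<\infty$, Minkowski's inequality in (14) gives (13) for the algorithm. It remains to express the algorithm as a rule.

**Step 2: one convex loss, for cases (a) and (b).** On $[0,1]$, Condition 1 implies $\|H\|_{(s+1)}\lesssim1$ and $\|h\|_{(s)}\lesssim\eta$. Let $\Pi$ be the $L^2$ projection onto polynomials of degree below $m$. Jackson's theorem gives $\|f-\Pi f\|\lesssim m^{-\beta}\|f\|_{(\beta)}$ for each fixed $\beta\ge0$. So $\tilde H=\chi(\Pi H)$ and $\tilde h=\Pi h$ satisfy (4), and the Lipschitz constant of $\tilde H$ is bounded in terms of $m$. By (3), this pilot is determined by $2m$ means.

The algorithm thus computes a sequence of at most $10m$ means,
$$\theta_j^*=\bar f_j(\theta^*_{<j}),\qquad \bar f_j(\theta_{<j})=\mathbb E_Pf_j(\theta_{<j},O),$$
and returns $g(\theta^*)$. Given the Gaussian draws, the functions $g$ and $f_j(\cdot,o)$ are known and smooth. On compact sets they and their derivatives are bounded uniformly in $o$.

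Define a box $\prod_j[-\beta_j,\beta_j]$ recursively by $\beta_j=1+\sup|f_j|$, where the supremum is over $o$ and the earlier coordinates in the box. On this box let
$$\ell(\theta,o)=\sum_j\alpha_j\{\theta_j-f_j(\theta_{<j},o)\}^2 .$$
We take $\alpha_1=1$ and each later $\alpha_j>0$ sufficiently small relative to its predecessors.

Strong convexity follows by induction. Suppose that the first $j-1$ terms have Hessian at least $c'\,\mathrm{Id}$ in $\theta_{<j}$, with $c'>0$. The Hessian of the $j$-th square has norm at most some $K'$, and its last diagonal entry is $2$. In a direction $(y,y_j)$, the Hessian form of the first $j$ terms is then at least
$$(c'-\alpha_jK'-\alpha_jK'^2)|y|^2+\alpha_jy_j^2 .$$
This is positive definite for small $\alpha_j$, uniformly in $o$.

Let $\theta$ minimize the risk on the closed box. Replacing $\theta_j$ by $\bar f_j(\theta_{<j})$ stays in the box and cannot lower the risk. Therefore
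$$\alpha_j\{\theta_j-\bar f_j(\theta_{<j})\}^2\le4\sum_{i>j}\alpha_i\beta_i^2 .$$
For rapidly decreasing weights, all the differences $\theta_j-\bar f_j(\theta_{<j})$ are as small as we wish, uniformly in $P$. In particular, $\theta$ is interior. The $\bar f_j$ and $g$ are Lipschitz on the box, uniformly in $P$, so we can also ensure $|g(\theta)-g(\theta^*)|\le\varepsilon$.

The weights depend on the draws but not on $P$. On the open box, $\psi=\nabla_\theta\ell$ is thus a regular system with the error stated in (13).

**Step 3: finite reports, for cases (a) and (c).** For $\beta>0$, the unit Hölder ball of order $\beta$ on $[0,1]$ has an $m^{-\beta}$-net in the supremum norm with $e^{O(m)}$ elements (Kolmogorov and Tikhomirov, 1959). So the classes of possible $H$ and $h$ have nets of this size, made of their own elements, with radii $O(m^{-s-1})$ and $O(\eta m^{-s})$. When $s=0$, one element suffices for $h$.

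The algorithm now becomes a sequence of choices $\theta_j$ from finite sets $\Theta_j$:

1. Choose $\tilde H$ in its net to minimize $\|\tilde H\|^2-2\langle\tilde H,H\rangle$, and choose $\tilde h$ likewise. This takes $O(m)$ bits and gives (4).
2. In round $i$ of case (c), choose the two maximizing indices. This takes $2m_i$ bits.
3. In each round, record $B$, $L$ and, in case (c), $M^\pm$. Each is obtained from a mean by squared loss on a grid of mesh at most $\varepsilon$ in a bounded interval, endpoints included. For $M^\pm$ the interval is $[0,2K_1]$, which performs the truncation. This takes $O(r)$ bits per round.

The total is $O(m+r^2)=O(m)$ bits. By (3), choice $j$ minimizes the mean of a bounded loss $\ell_j(\theta_{\le j},O)$, given the earlier choices. The link returns $t_r$, computed from the recorded values.

Put $\nu=\min(\varepsilon^2,\eta^2m^{-2s-2})$. If every choice is merely within $\nu$ of the optimal risk, then (4) still holds and the recorded values have errors $O(\varepsilon)$. So (14) remains valid, and we take $K_1$ and $\bar m$ large enough to cover such pilots.

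Suppose that all $|\ell_j|\le K''$, and let $\ell=\sum_j\alpha^j\ell_j$ with $0<\alpha<1$. Changing $\theta_j$ alone leaves the earlier terms unchanged. Hence every minimizer of $\mathbb E_P\ell$ is within

$$\frac{2K''\alpha}{1-\alpha}\tag{15}$$

of optimal at every stage. Choosing $\alpha$ so that (15) is below $\nu$ proves case (a).

**Step 4: independence in case (c).** A near tie could make an early choice depend on later Gaussian draws, which would invalidate the conditioning in Step 1. We prevent this by random tie-breaking, in the manner of Mulmuley et al. (1987).

For each stage $j$ and each candidate $\theta_j\in\Theta_j$, add to $\ell_j$ an independent constant drawn uniformly from $[0,\nu]$. Fix $P$, and let $\theta^*$ minimize the perturbed risks one stage at a time. Each of its choices is within $\nu$ of optimal for the original risk and depends only on draws up to that stage. So Step 1 applies to $\theta^*$.

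Given the earlier choices and the Gaussian draws, two specified candidates have perturbed risks within $\nu'$ of each other with probability at most $2\nu'/\nu$. Take
$$\nu'=\frac{\varepsilon^2\nu}{\sum_j|\Theta_j|^2}.$$
Then, with probability at least $1-\varepsilon^2$, every choice in $\theta^*$ wins by more than $\nu'$.

Combine the perturbed losses as in Step 3, with $\alpha$ small enough that (15) is below $\nu'$. This choice depends on the draws but not on $P$. On the event above, induction over the stages shows that $\theta^*$ is the only minimizer of the combined risk. Off that event the error is at most $1$, which adds at most $\varepsilon$ to the root mean square error. This gives the third bound in (13). $\blacksquare$
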